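\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{High-Dimensional Limit Distributions and Exact Efficiency\\
for Divergences between Well-Conditioned Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating a divergence between two unknown $d$-dimensional quantum states from $n$ copies of each, when $n$ is only of the order $d^2$ of the number of parameters. All eigenvalues are assumed to lie within a constant factor of $1/d$, and collective measurements are allowed. For the Umegaki and Belavkin--Staszewski relative entropies and the Petz, sandwiched and geometric R\'enyi divergences, we construct an estimator whose error is asymptotically normal at rate $n^{-1/2}$ when $n/d^2$ is bounded and exceeds a constant. The approximation is uniform over the states, equal states included, and has Kolmogorov error $O(n^{-1/4}\log n)$. The variance is a quantum Bhattacharyya series involving Fr\'echet derivatives of all orders. We prove that it is the exact local asymptotic minimax mean squared error over all measurements, and that it strictly exceeds the quantum Cram\'er--Rao bound. For the Umegaki relative entropy and the Petz divergences of order in $(0,1)\cup(1,2)$, normality and optimality hold down to the threshold $n=\max\{\Tr\rho^{-1},\Tr\sigma^{-1}\}$, below which the rate $n^{-1/2}$ is impossible in the local minimax sense. An application gives confidence intervals with uniformly correct asymptotic coverage.
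\end{abstract}

\begin{IEEEkeywords}
Quantum divergences, high-dimensional limit distribution, Berry--Esseen bound, local asymptotic minimax, Bhattacharyya bound, quantum U-statistics
\end{IEEEkeywords}

\section{Introduction}

Given $n$ copies of each of two unknown states $\rho,\sigma$ on $\CC^d$, one would like to report a divergence $\sD(\rho\|\sigma)$ with an error bar, and to know that no other measurement would have been more accurate. Sreekumar and Berta \cite{SB} found the limit laws of plug-in estimators for a fixed pair of states. For relative entropy, the first Fr\'echet derivative governs the limit when $\rho\ne\sigma$. When $\rho=\sigma$, the second derivative takes over and the rate changes. They asked for Berry--Esseen bounds, for results on other kinds of estimators, and for a treatment of further divergences such as the geometric R\'enyi divergence.

A state on $N$ qubits has $d^2-1=4^N-1$ parameters, so $n$ will seldom be much larger than $d^2$. When $n$ is comparable to $d^2$, the states cannot be estimated consistently in trace norm, and the delta method does not apply. Neither does the fixed-dimensional theory of local asymptotic normality on which quantum efficiency bounds rest.

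This paper gives a limit distribution theory and a matching efficiency theory for that regime. We assume throughout that the eigenvalues of $d\rho$ and $d\sigma$ lie in a fixed interval $[1/\kappa,\kappa]$. Nothing is assumed about the eigenvectors. The central quantity is a series
\[
 v_n=v_{n,1}+v_{n,2}+v_{n,3}+\cdots,
\]
whose $k$th term is a squared norm of the $k$th derivative and carries a factor $(d^2/n)^{k-1}$. The first term is the quantum Cram\'er--Rao bound. For the five families of divergences in Section~\ref{sec:measures}, we prove the following.

\begin{enumerate}[(a)]
\item \emph{Limit law} (Theorem~\ref{thm:clt}). If $n\ge C_*d^2$, a single observable, independent of the states, gives an estimator with
\[
 \sup_x\Big|\PP\big(\sqrt n(\hat\sD_n-\sD)\le x\sqrt{v_n}\big)-\Phi(x)\Big|
 =O\big(\sqrt{d/n}\,\log n\big)
\]
whenever $v_n$ is bounded away from zero. The last condition is automatic when $n\asymp d^2$. There, one normal law at one rate covers both $\rho=\sigma$ and $\rho\ne\sigma$.

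\item \emph{Efficiency} (Theorem~\ref{thm:lam}). When $n\asymp d^2$, every partial sum of the series is a local asymptotic minimax lower bound on $n$ times the mean squared error. The bound applies to all collective measurements and to biased estimators. Hence the Cram\'er--Rao bound cannot be attained, and for $n\ge C_*d^2$ the estimator in (a) is optimal, constant included.

\item \emph{Threshold} (Theorem~\ref{thm:threshold}). For the Umegaki relative entropy and the Petz divergences of order in $(0,1)\cup(1,2)$, and $n\asymp d^2$, normality and optimality hold whenever $n/\max\{\Tr\rho^{-1},\Tr\sigma^{-1}\}$ stays above $1+\epsilon$. If it stays below $1-\epsilon$, the normalized local minimax risk diverges. For the relative entropy we also sum the series.
\end{enumerate}

Two arguments carry the proofs. The first is a dimension-free bound on the high-order cumulants of quantum U-statistics of traces. Their kernels have operator norm growing like a power of $d$, and we recover this loss by combining a cluster expansion with a genus expansion. The second turns the Bhattacharyya inequality, which concerns unbiased estimators, into a minimax bound. It shows that the higher-order differential operator in that inequality acts in high dimension like a single first derivative, so that a bounded bias cannot help throughout a neighborhood.

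\subsection{Related Work}

For known $\sigma$, the Cram\'er--Rao bound for relative entropy is the relative varentropy \cite{TAD,Hayashi}. Hayashi \cite{Hayashi} attains it by Schur sampling and proves asymptotic normality for fixed $d$. His risk bound gives efficiency once $n$ exceeds $d^4$ by logarithmic factors. Local asymptotic normality for fixed $d$ is established in \cite{KG}.

Quantum U-statistics, their Hoeffding decomposition and their limit laws in fixed dimension are due to Gu\c{t}\u{a} and Butucea \cite{GB}. Two-state versions appear in \cite{BOW}. Dasgupta, Warsi and Chatterjee \cite{DWC} prove Cram\'er--Rao efficiency, concentration and moderate deviations for a fixed polynomial functional. They control higher connected moments by counting spanning trees, in terms of the operator norm of the kernel.

The closest high-dimensional work is that of Chen, Gao and Wang \cite{CGW1,CGW2}. Together with the lower bounds of \cite{Wang} (see also \cite{FOW}), it determines the sample complexity of von Neumann entropy and trace distance up to constant factors. Our estimator has the same design as theirs, namely a U-statistic for an approximating polynomial. Our variance upper bound uses their sum over permutations, and our norm on Taylor coefficients corresponds to the bounded representations of \cite{CGW2}. Their results cover all states, whereas ours need the eigenvalue assumption. Under it, we obtain the law of the error and the exact local constant.

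For one maximally mixed state with $n\asymp d^2$, the Gaussian fluctuations of sums of cycles are a form of Kerov's central limit theorem \cite{Sniady,Meliot}. Those observables commute, while ours in general do not. Classical efficiency theory for smooth functionals of growing matrices, in regimes where the first-order variance is attainable, is developed in \cite{Kol,KZ}. The higher-order information inequality is due to Bhattacharyya \cite{Bhatt}, with quantum versions in \cite{BH,Tsuda}. Deriving minimax bounds from a differential inequality for the bias is an idea of Hodges and Lehmann \cite{HL}. Our higher-order version relies on the vanishing of contractions in Wiener chaos, as in \cite{NP}. The passage from cumulants to Kolmogorov distance follows the method of \cite{SS}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} sets up the model, the variance series and the estimators. Section~\ref{sec:main} states the theorems, Section~\ref{sec:app} applies them to confidence intervals, and Section~\ref{sec:concl} lists what remains open. The proofs are in Section~\ref{sec:proofs}, with the supporting lemmas proved in the appendices.

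\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|_p$ for Schatten norms, $\tau=d^{-1}\Tr$ for the normalized trace, and $\Phi$ for the standard normal distribution function. Logarithms are natural. Put $(n)_j=n(n-1)\cdots(n-j+1)$ and $N_{jl}=(n)_j(n)_l$. For fixed $\kappa\ge1$, let
\[
 \Theta_{d,\kappa}=\big\{\theta=(\rho,\sigma):\ \rho,\sigma\text{ are states on }\CC^d,\ \
 \kappa^{-1}I\le d\rho,\,d\sigma\le\kappa I\big\}.
\]
We use the abbreviations
\[
 (\rho_1,\rho_2)=(\rho,\sigma),\qquad (A,B)=(d\rho,d\sigma),\qquad t=d^2/n .
\]
The sample is $\omega_\theta=\rho^{\otimes n}\otimes\sigma^{\otimes n}$. Its $2n$ tensor factors are called \emph{sites}, and a site carrying $\rho_c$ has \emph{color} $c$. Set $\EE_\theta X=\Tr[\omega_\theta X]$ and $\langle X,Y\rangle_\theta=\EE_\theta[XY^*]$, with norm $\|\cdot\|_\theta$. An \emph{estimator} is any POVM on the $2n$ sites with real outcomes.

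The \emph{proportional regime} is a sequence $d\to\infty$ along which $t$ stays in a compact subset of $(0,\infty)$ and $\theta=\theta_d\in\Theta_{d,\kappa}$. Unless otherwise indicated, constants $C,c>0$ depend only on $\kappa$, on the divergence, and on the bounds assumed along such a sequence.

\subsection{Quantum Information Measures}\label{sec:measures}

We consider $\sD(\theta)=h(Q(\theta))$, where $Q(\theta)=\Tr F(\rho,\sigma)=\tau F(A,B)$ and $(F,h)$ is one of the following pairs. The order $\alpha\in(0,1)\cup(1,\infty)$ is fixed.
\[
\begin{array}{lll}
 \text{Divergence}&F(A,B)&h(x)\\ \hline
 \text{Umegaki}&A\log A-A\log B&x\\
 \text{Belavkin--Staszewski}&B\,(B^{-1/2}AB^{-1/2})\log(B^{-1/2}AB^{-1/2})&x\\
 \text{Petz}&A^\alpha B^{1-\alpha}&(\alpha-1)^{-1}\log x\\
 \text{Sandwiched}&\big(B^{\frac{1-\alpha}{2\alpha}}AB^{\frac{1-\alpha}{2\alpha}}\big)^\alpha&(\alpha-1)^{-1}\log x\\
 \text{Geometric}&B\,(B^{-1/2}AB^{-1/2})^\alpha&(\alpha-1)^{-1}\log x
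\end{array}
\]
The sandwiched divergence of order $1/2$ is minus the logarithm of the fidelity.

\subsection{Fr\'echet Derivatives and the Bhattacharyya Series}\label{sec:series}

For $j+l\ge1$, the \emph{kernel} $K_{jl}(\theta)$ of $Q$ is an operator on $j$ sites of color 1 and $l$ sites of color 2, defined by three properties. It is invariant under permutations within each color. Its partial expectation over any one site, in the state of that site, is zero. Finally,
\[
 \Tr\big[K_{jl}\,(G^{\otimes j}\otimes H^{\otimes l})\big]
 =\partial_x^j\partial_y^l\,Q(\rho+xG,\sigma+yH)\big|_{x=y=0}
\]
for all traceless Hermitian $G,H$. Since $\rho_c$ and the traceless Hermitian matrices span all matrices, exactly one such operator exists, and it is Hermitian. Define
\begin{equation}\label{eq:v}
 v_{n,k}(\theta)=n\,h'(Q(\theta))^2\sum_{j+l=k}
 \frac{\Tr\big[(\rho^{\otimes j}\otimes\sigma^{\otimes l})K_{jl}^2\big]}{j!\,l!\,N_{jl}},
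 \qquad v_n(\theta)=\sum_{1\le k\le\log n}v_{n,k}(\theta).
\end{equation}
The term $v_{n,1}$ is the variance of the gradient of $\sD$, which is the quantum Cram\'er--Rao bound \cite{TAD}.

\subsection{Quantum U-statistics}\label{sec:ustat}

Adjoin an auxiliary copy of $\CC^d$, labeled $0$, and let $S_i$ swap it with site $i$. For distinct sites $\mathbf i=(i_1,\dots,i_k)$, the operator $\mathsf C(\mathbf i)=\Tr_0[S_{i_1}\cdots S_{i_k}]$ permutes them cyclically. For a word $w=x_{c_1}\cdots x_{c_k}$ in two noncommuting variables with $1\le k\le n$, let $U_w$ be $d^{k-1}$ times the average of $\mathsf C(\mathbf i)$ over distinct sites of colors $c_1,\dots,c_k$. The empty word gives $I$. Extending linearly to polynomials $P$, we have
\[
 \EE_\theta U_P=\tau P(A,B),\qquad U_P^*=U_{P^*}.
\]
For self-adjoint $P$, the \emph{estimator associated with $P$} measures $U_P$, obtains $\hat Q$, and reports $h(\hat Q)$. In the R\'enyi cases, the values of $Q$ on $\Theta_{d,2\kappa}$ lie in an interval $[1/C,C]$ independent of $d$, and $\hat Q$ is clipped to $[1/(2C),2C]$ before $h$ is applied.

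\section{Main Results}\label{sec:main}

\subsection{Limit Distribution}

\begin{theorem}[Normal approximation]\label{thm:clt}
Fix $\kappa$ and a divergence from Section~\ref{sec:measures}. There are constants $C_*=C_*(\kappa)$, $C$, $d_0$ and self-adjoint polynomials of degree at most $C\log^2n$ whose associated estimators $\hat\sD_n$ satisfy the following, for all $d\ge2$, $n\ge C_*d^2$ and $\theta\in\Theta_{d,\kappa}$.
\begin{enumerate}[(i)]
\item $v_n(\theta)\le C$ and $\big|n\,\EE_\theta(\hat\sD_n-\sD(\theta))^2-v_n(\theta)\big|\le Cn^{-1/2}$.
\item If $v_n(\theta)\ge v_0>0$, then
\begin{equation}\label{eq:BE}
 \sup_{x}\Big|\PP_\theta\Big(\sqrt n\big(\hat\sD_n-\sD(\theta)\big)\le x\sqrt{v_n(\theta)}\Big)-\Phi(x)\Big|
 \le C_{v_0}\sqrt{\frac dn}\,\log n .
\end{equation}
\item If $d\ge d_0$, then $C^{-1}d^2/n\le v_n(\theta)-v_{n,1}(\theta)\le Cd^2/n$.
\end{enumerate}
\end{theorem}

In the proportional regime with $n\ge C_*d^2$, part (iii) supplies the hypothesis of (ii) at every $\theta$, including $\rho=\sigma$. The error in \eqref{eq:BE} is then $O(n^{-1/4}\log n)$, uniformly on $\Theta_{d,\kappa}$. For a fixed pair with $v_{n,1}>0$, it is $O(n^{-1/2}\log n)$.

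\subsection{Optimality among All Measurements}

For $0<\delta\le1/(2\kappa)$, let $\cN(\theta,\delta)$ consist of the pairs of states $(\rho',\sigma')$ with $\|\rho'-\rho\|_\infty\le\delta/d$ and $\|\sigma'-\sigma\|_\infty\le\delta/d$. It is contained in $\Theta_{d,2\kappa}$, and in the proportional regime its radius is of order $\delta n^{-1/2}$. The normalized local minimax risk is
\[
 \cR_n(\theta,\delta)=\inf_T\ \sup_{\theta'\in\cN(\theta,\delta)}n\,\EE_{\theta'}\big(T-\sD(\theta')\big)^2 .
\]
The infimum is over all estimators, which may depend on the center $\theta$.

\begin{theorem}[Local asymptotic minimax theorem]\label{thm:lam}
Consider any divergence from Section~\ref{sec:measures} in the proportional regime.
\begin{enumerate}[(i)]
\item For every fixed $\delta$ and every fixed $r\ge1$,
\[
 \liminf_{d\to\infty}\Big(\cR_n(\theta,\delta)-\sum_{k=1}^rv_{n,k}(\theta)\Big)\ge0 .
\]
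Moreover $\liminf v_{n,2}(\theta)>0$, so the quantum Cram\'er--Rao bound is not attainable.
\item If $n\ge C_*(2\kappa)\,d^2$, then
\begin{equation}\label{eq:exact}
 \lim_{\delta\downarrow0}\ \limsup_{d\to\infty}\big|\cR_n(\theta,\delta)-v_n(\theta)\big|=0 ,
\end{equation}
and the estimator of Theorem~\ref{thm:clt} for $\Theta_{d,2\kappa}$ attains this value.
\end{enumerate}
\end{theorem}

\begin{remark}[One-sample case]
If $\sigma$ is known, Theorems~\ref{thm:clt} and~\ref{thm:lam} hold with only the terms $l=0$ in \eqref{eq:v}. The proofs are the same, with $B$ treated as a known matrix coefficient and never perturbed.
\end{remark}

\subsection{The Threshold for Relative Entropy and Petz--R\'enyi Divergence}

Let $n_*(\theta)=\max\{\Tr\rho^{-1},\Tr\sigma^{-1}\}$, which lies in $[d^2,\kappa d^2]$. In the Umegaki or Petz function $F$, replace each of $\log x$, $x^\alpha$, $x^{1-\alpha}$ by its Taylor polynomial of degree $\lceil\log^3n\rceil$ at the point $\log n$. Let $\tilde\sD_n$ be the estimator associated with the self-adjoint part of the resulting polynomial.

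\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\sD$ be the Umegaki relative entropy or a Petz divergence of order $\alpha\in(0,1)\cup(1,2)$, and consider the proportional regime.
\begin{enumerate}[(i)]
\item If $\liminf n/n_*(\theta)>1$, then $v_n(\theta)$ is bounded away from $0$ and $\infty$, \eqref{eq:exact} holds, and
\[
 \sqrt{n/v_n(\theta)}\,\big(\tilde\sD_n-\sD(\theta)\big)\xrightarrow{\ w\ }N(0,1),\qquad
 n\,\EE_\theta\big(\tilde\sD_n-\sD(\theta)\big)^2-v_n(\theta)\to0 .
\]
\item If $\limsup n/n_*(\theta)<1$, then $\cR_n(\theta,\delta)\to\infty$ for every fixed $\delta$.
\item For the relative entropy, under the hypothesis of (i),
\begin{equation}\label{eq:closed}
 v_n=v_{n,1}+n\int_0^\infty\!\!\int_0^\infty
 \Big[-\log(1-q_\rho)-q_\rho+\frac{(p+w)\,q_\sigma}{1-q_\sigma}+\frac{yy'}{(1-q_\sigma)^2}\Big]ds\,ds'+o(1).
\end{equation}
Here $q_\rho=n^{-1}\Tr[\rho(s+\rho)^{-1}(s'+\rho)^{-1}]$, and $q_\sigma$ is defined likewise. With $R=(s+\sigma)^{-1}$ and $R'=(s'+\sigma)^{-1}$,
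\[
 np=\Tr[\rho RR'],\quad nw=\Tr[\sigma R\rho RR'\rho R'],\quad
 ny=\Tr[\rho\sigma R^2R'],\quad ny'=\Tr[\rho\sigma RR'^2].
\]
\end{enumerate}
\end{theorem}

With $D[\log\sigma]$ denoting the Fr\'echet derivative, the first term in \eqref{eq:closed} is
\[
 v_{n,1}=\Tr[\rho(\log\rho-\log\sigma)^2]-\sD(\theta)^2+\Tr\big[\sigma\,(D[\log\sigma](\rho))^2\big]-1 .
\]
It vanishes when $\rho=\sigma$. For example, if $\rho=\sigma=I/d$ and $d^2/n\to t\in(0,1)$, then
\[
 \sqrt n\,\tilde\sD_n\xrightarrow{\ w\ }N\Big(0,\ \sum_{k\ge2}\frac{k^2-k+2}{k(k-1)^2}\,t^{k-1}\Big).
\]

\section{Application}\label{sec:app}

To use the fixed-dimensional limit laws for inference, one has to know whether $\rho=\sigma$. In the proportional regime this is unnecessary, and the variance can be estimated from a negligible fraction of the copies.

\begin{prop}[Uniform confidence intervals]\label{prop:ci}
Consider any divergence from Section~\ref{sec:measures} in the proportional regime with $n\ge C_*d^2$. There is an estimator $\hat v_n\ge0$, using $\lceil n/\log n\rceil$ further copies of each state, such that for every real $z$,
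\[
 \sup_{\theta\in\Theta_{d,\kappa}}
 \Big|\PP_\theta\Big(\hat\sD_n-\sD(\theta)\le z\sqrt{\hat v_n/n}\Big)-\Phi(z)\Big|\to0 .
\]
\end{prop}

Thus, for $z>0$, the interval $\hat\sD_n\pm z\sqrt{\hat v_n/n}$ has asymptotic coverage $2\Phi(z)-1$, uniformly on $\Theta_{d,\kappa}$. Its length is of order $1/d$, and it uses $O(d^2)$ copies. In the problem of deciding which cell of a partition contains $\sD(\theta)$, studied in \cite{SB}, the cells that meet this interval form a confidence set of at least the same asymptotic level.

\section{Concluding Remarks}\label{sec:concl}

For well-conditioned states and $n$ a sufficiently large multiple of $d^2$, the Bhattacharyya series takes over both roles of the Cram\'er--Rao bound: it is the variance of the limit law and the least achievable local risk.

Several questions remain. We do not know whether \eqref{eq:BE} can be improved to $O(n^{-1/2})$ uniformly in $d$. The exact threshold is undetermined for the sandwiched, geometric and Belavkin--Staszewski divergences, and so is the behavior at $n\sim n_*$ in Theorem~\ref{thm:threshold}. Our proofs use both eigenvalue bounds. Finally, our estimators are collective, and we have not studied their circuit complexity. The corresponding constants for single-copy schemes, such as the Pauli tomography of \cite{SB}, are not addressed here.

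\section{Proofs}\label{sec:proofs}

We first describe the expansion used in all the proofs, and then state five lemmas.

\smallskip\noindent\textbf{Series.}
A \emph{monomial} of degree $k$ is a formal product $f=a_0H_{c_1}a_1\cdots H_{c_k}a_k$, multilinear in the matrices $a_u\in\CC^{d\times d}$. It has \emph{type} $(j,l)$ if $H_1$ occurs $j$ times and $H_2$ occurs $l$ times. For a sum $f_k$ of monomials of degree $k$, let $|f_k|$ be the infimum of $\sum\prod_u\|a_u\|_\infty$ over its representations. The series $f=\sum_{k\ge0}f_k$ with finite norm $\|f\|_{(\varrho)}=\sum_k\varrho^k|f_k|$ form a Banach algebra with an isometric adjoint. Evaluation at matrices with $\|H_c\|_\infty\le\varrho$ is a contractive homomorphism. For a polynomial $P$, write $P_\theta=\sum_kP_{\theta,k}$ for the expansion of $P(A+H_1,B+H_2)$.

\smallskip\noindent\textbf{Hoeffding components.}
For a site $i$ of color $c$, put $\bar S_i=S_i-\rho_c^{(0)}$, where a superscript indicates the factor acted upon. The partial expectation of $\bar S_i$ over site $i$ is zero. For a monomial $f$ of type $(j,l)$ and degree $1\le k\le n$, and distinct sites $\mathbf i$ of the matching colors, let
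\[
 Z_f(\mathbf i)=\Tr_0\big[a_0^{(0)}S_{i_1}a_1^{(0)}\cdots S_{i_k}a_k^{(0)}\big].
\]
Define $\bar Z_f(\mathbf i)$ in the same way with $\bar S$ in place of $S$, set
\[
 U[f]=d^{k-1}N_{jl}^{-1}\sum_{\mathbf i}\bar Z_f(\mathbf i),
\]
and extend linearly. Absorbing $a_0$ into $a_k$ changes none of these operators, so we take $a_0=I$ when estimating them. Since $S_ia^{(0)}=a^{(i)}S_i$,
\begin{equation}\label{eq:Z}
 Z_f(\mathbf i)=a_1^{(i_1)}\cdots a_k^{(i_k)}\,\mathsf C(\mathbf i).
\end{equation}
The map $Z_f\mapsto\bar Z_f$ subtracts the partial expectation at each site in turn. It is an orthogonal projection for $\langle\cdot,\cdot\rangle_\theta$, and operators $\bar Z$ on different sets of sites are orthogonal. Substituting $S_i=\rho_c^{(0)}+\bar S_i$ in $U_P$ gives the Hoeffding decomposition
\begin{equation}\label{eq:hoeffding}
 U_P=\tau P(A,B)+\sum_{k\ge1}U[P_{\theta,k}].
\end{equation}
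Sum $d^{k-1}\bar Z_f(\mathbf i)$ over the color-respecting orderings $\mathbf i$ of a fixed set of sites. The result has the three properties of Section~\ref{sec:series} for the function $\theta'\mapsto\tau f(d(\theta'-\theta))$, so it is the kernel of that function. In particular, $U[f_k]$ depends only on the function $\tau f_k$.

\begin{lemma}[Approximation]\label{lem:approx}
There are $\varrho\in(0,1/\kappa)$ and self-adjoint polynomials $P^{(\ell)}$, $\ell\ge1$, of degree at most $C\ell^2$ with the following property. For all $d$ and $\theta\in\Theta_{d,\kappa}$ there is a series $F_\theta$ such that
\[
 \|F_\theta\|_{(\varrho)}\le C,\qquad \|P^{(\ell)}_\theta-F_\theta\|_{(\varrho)}\le Ce^{-\ell},
\]
and $\tau F_\theta(H_1,H_2)=\tau F(A+H_1,B+H_2)$ for Hermitian $H_c$ with $\|H_c\|_\infty\le\varrho$.
\end{lemma}

Put $W_k=U[F_{\theta,k}]$. By the preceding discussion,
\begin{equation}\label{eq:W}
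 W_k=\sum_{j+l=k}N_{jl}^{-1}\sum_SK_{jl}^{(S)},\qquad v_{n,k}=n\,h'(Q)^2\,\|W_k\|_\theta^2,
\end{equation}
where $S$ ranges over the sets of $j$ sites of color 1 and $l$ sites of color 2.

\begin{lemma}[Kernels]\label{lem:kernel}
For $j+l=k$, $\delta\le\varrho/2$ and $\theta'\in\cN(\theta,\delta)$,
\[
 \|K_{jl}(\theta)\|_\infty\le C_kd^{k-1},\qquad
 \|K_{jl}(\theta')-K_{jl}(\theta)\|_\infty\le C_k\delta d^{k-1},
\]
and $|v_{n,k}(\theta')-v_{n,k}(\theta)|\le C_k\delta t^{k-1}$. Moreover $v_{n,2}(\theta)\ge ct$ for $d\ge d_0$ and $n\ge2$.
\end{lemma}

\begin{lemma}[Second moments]\label{lem:second}
Let $f,f'$ be monomials of type $(j,l)$ and degree $1\le k\le n$, with $a_0=a_0'=I$ and all matrices of norm at most one.
\begin{enumerate}[(i)]
\item Fix distinct sites $\mathbf i$ matching $f$, and let $\mathbf i'$ range over their color-respecting reorderings. Then
\[
 \|U[f]\|_\theta^2\le\frac{d^{2k-2}}{N_{jl}}\sum_{\mathbf i'}\big|\langle Z_f(\mathbf i),Z_f(\mathbf i')\rangle_\theta\big|
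 \le\frac{k(e\kappa)^k}{n}\Big(t+\frac{kd}{n}\Big)^{k-1}.
\]
\item If $k\ge2$, then
\[
 \langle U[f],U[f']\rangle_\theta=\frac{d^{2k-2}}{N_{jl}}
 \Big(\sum_m\prod_{u=1}^k\Tr\big[\rho_{c_u}a_u(a'_{u+m})^*\big]+O_k(1/d)\Big),
\]
where $m$ ranges over the shifts modulo $k$ with $c'_{u+m}=c_u$ for all $u$.
\end{enumerate}
\end{lemma}

Joint cumulants of operators are defined by the usual moment--cumulant relation, with every product taken in increasing order of the indices. They are multilinear. For equal Hermitian arguments they are the cumulants of the measurement outcome.

\begin{lemma}[Cumulants]\label{lem:cum}
There is $C_0=C_0(\kappa)$ with the following property. Let $t\le t_0\le1$ and $p\ge2$. Let $f_1,\dots,f_p$ be homogeneous of degrees $k_r\ge1$, with $\sum_rk_r\le t_0n/d$. Then, in the state $\omega_\theta$,
\[
 \big|\cum(U[f_1],\dots,U[f_p])\big|\le(p-2)!\,(t_0n)^{1-p}\prod_{r=1}^p(C_0\sqrt{t_0})^{k_r}|f_r| .
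\]
\end{lemma}

A \emph{flattening} of a tensor is a matrix obtained by splitting its factors into two nonempty groups.

\begin{lemma}[Bounded functions have no uniform drift]\label{lem:gauss}
Fix $r$. For each $d$, let $\xi$ be a standard Gaussian vector in a Euclidean space $E_d$, and let $\cA=\sum_{k=1}^r\langle b_k,\nabla^k\rangle$ with symmetric tensors $b_k\in E_d^{\otimes k}$. Suppose that, as $d\to\infty$, the Euclidean norms of the $b_k$ stay bounded and the operator norms of all their flattenings tend to zero. Let $u_d$ be uniformly bounded, smooth and compactly supported. Suppose that $\cA u_d(\xi)-Y_d\to0$ in $L^2$ for some uniformly bounded random variables $Y_d$. Then there is no $\eta>0$ such that $Y_d\le-\eta$ for all $d$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:clt}}

Take $P=P^{(\ell)}$ with $\ell=\lceil2\log n\rceil$, and let $L=\lceil C\log^2n\rceil$ bound both $\deg P$ and $\log n$. Put $t_0=\min\{1,(\varrho/C_0)^2\}$ and choose $C_*\ge1/t_0$ large. Then $n$ is large, and $t+Ld/n\le1/C_*+L/\sqrt n$ is as small as we wish.

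\smallskip\noindent\textbf{Mean and variance.}
Lemma~\ref{lem:second}(i) gives $\sqrt n\|U[f_k]\|_\theta\le Ce^{-k}\varrho^k|f_k|$ for $1\le k\le L$. With Lemma~\ref{lem:approx} and \eqref{eq:hoeffding}, this yields
\begin{equation}\label{eq:meanvar}
 v_{n,k}\le Ce^{-2k}\ \ (k\le L),\qquad |\EE\hat Q-Q|\le\frac C{n^2},\qquad
 \Big\|U_P-\EE\hat Q-\sum_{k\le\log n}W_k\Big\|_\theta\le\frac C{n^{3/2}} .
\end{equation}
Hence $v_n\le C$ and $nh'(Q)^2\Var\hat Q=v_n+O(1/n)$. For $k\ge2$ we may keep one factor $t+kd/n\le(1+k)t$ in Lemma~\ref{lem:second}(i), which gives $v_n-v_{n,1}\le Ct$. Lemma~\ref{lem:kernel} completes (iii).

By multilinearity and Lemma~\ref{lem:cum}, the cumulants of $\hat Q$ satisfy
\begin{equation}\label{eq:cumQ}
 |\cum_p(\hat Q)|\le(p-2)!\,C^pn^{1-p},\qquad2\le p\le t_0n/(dL).
\end{equation}
This range includes $p=4$, so $\EE(\hat Q-Q)^4\le C/n^2$. Since $\hat\sD_n-\sD=h'(Q)(\hat Q-Q)+O((\hat Q-Q)^2)$, part (i) follows.

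\smallskip\noindent\textbf{Normal approximation.}
Let $Y$ be the standardization of $\hat Q$. If $v_n\ge v_0$, then $|\cum_p(Y)|\le p!(C_1/\sqrt n)^{p-2}$ for $p\ge3$ in the range of \eqref{eq:cumQ}, where $C_1$ depends on $v_0$. Let $M$ be the largest even integer not exceeding $\min\{t_0n/(dL),\,n/(64C_1^2)\}$. We may assume $M\ge4$, since otherwise \eqref{eq:BE} is trivial.

Set $\Psi(z)=\sum_{p=2}^M\cum_p(Y)z^p/p!$. For $|z|\le\sqrt M$,
\begin{equation}\label{eq:Psi}
 |\Psi(z)-z^2/2|\le2C_1|z|^3/\sqrt n\le|z|^2/4 .
\end{equation}
By Cauchy's estimate, the $p$th Taylor coefficient of $e^\Psi$ has modulus at most $e^{3M/4}M^{-p/2}$. For $p\le M$ this coefficient equals $\EE Y^p/p!$. Taylor's formula for the characteristic function, with remainder at most $\EE Y^M|x|^M/M!$, therefore gives
\[
 \big|\EE e^{ixY}-e^{\Psi(ix)}\big|\le3e^{3M/4}\big(|x|/\sqrt M\big)^M,\qquad|x|\le x_0:=\sqrt M/e .
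\]
By \eqref{eq:Psi}, we also have $|e^{\Psi(ix)}-e^{-x^2/2}|\le2C_1n^{-1/2}|x|^3e^{-x^2/4}$ there. Esseen's inequality now gives
\[
 \sup_y|\PP(Y\le y)-\Phi(y)|\le C\int_{-x_0}^{x_0}\frac{|\EE e^{ixY}-e^{-x^2/2}|}{|x|}\,dx+\frac C{x_0}
 \le C_{v_0}\big(n^{-1/2}+M^{-1/2}\big).
\]
The right side is at most $C_{v_0}\sqrt{d/n}\log n$.

For $|x|\le n^{1/4}$, invert $h$ and use \eqref{eq:meanvar}. The event in \eqref{eq:BE} becomes $\{\pm Y\le x+O((1+x^2)/\sqrt n)\}$, with the sign of $h'$. This changes the normal probability by $O(n^{-1/2})$. Larger $|x|$ follow by monotonicity, which proves (ii).\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lam}}

Write $v^{(r)}=\sum_{k\le r}v_{n,k}(\theta)$. By Lemma~\ref{lem:kernel}, it is bounded and $\liminf v_{n,2}>0$. Suppose the lower bound in (i) fails. Then along a subsequence $v^{(r)}\to\bar v$, and there are estimators $T$ whose normalized risk on $\cN(\theta,\delta)$ is at most a constant $R<\bar v$. We are free to decrease $\delta$.

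Clip $T$ to the range of $\sD$ on the neighborhood and apply $h^{-1}$. This gives an estimator of $Q$ with normalized risk at most $(1+C\delta)R/h'(Q(\theta))^2$. So it suffices to treat $h(x)=x$. We may also replace the POVM by its first-moment operator, again called $T$. This preserves the mean and, by the operator Jensen inequality, does not increase the variance.

\smallskip\noindent\textbf{Step 1: A differential inequality for the bias.}
Let $B_{jl}$ be the Hermitian part of $K_{jl}(\theta)(\rho^{\otimes j}\otimes\sigma^{\otimes l})$. Its partial trace over each site vanishes, so it lies in a tensor power of the traceless Hermitian matrices. For a function $u$ of a pair of states, define the constant-coefficient operator
\[
 \cD u=\sum_{1\le j+l\le r}\frac{\partial_\rho^j\partial_\sigma^lu\,[B_{jl}]}{j!\,l!\,N_{jl}},
\]
where each derivative is regarded as a linear form on that tensor power. We have $\partial_\rho^j\partial_\sigma^lQ(\theta')[B_{jl}]=\Tr[K_{jl}(\theta')B_{jl}]$ and $\|B_{jl}\|_1\le\|K_{jl}(\theta)\|_\infty$. Lemma~\ref{lem:kernel} thus gives
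\begin{equation}\label{eq:DQ}
 |n\,\cD Q(\theta')-v^{(r)}|\le C_r\delta\qquad\text{on }\cN(\theta,\delta).
\end{equation}

Let $\omega_{\theta,S}$ be the restriction of $\omega_\theta$ to the sites in $S$. By the product rule, $\cD\omega_{\theta'}$ is the Hermitian part of $\Lambda\omega_{\theta'}$, where
\[
 \Lambda=\sum_{1\le|S|\le r}\Lambda_S,\qquad
 \Lambda_S=N_{jl}^{-1}K_{jl}^{(S)}(\theta)\,\omega_{\theta,S}\,\omega_{\theta',S}^{-1}.
\]
The partial trace of $\Lambda_S\omega_{\theta'}$ over any site of $S$ is zero. Hence $\Tr[\Lambda\omega_{\theta'}]=0$, and $\Tr[\Lambda_S\omega_{\theta'}\Lambda_{S'}^*]=0$ for $S\ne S'$. Since $\rho_c'\ge(1-\kappa\delta)\rho_c$, the diagonal terms give
\[
 n\Tr[\Lambda\omega_{\theta'}\Lambda^*]\le(1-\kappa\delta)^{-r}v^{(r)} .
\]
By the Cauchy--Schwarz inequality,
\[
 \big|n\,\cD\,\EE_{\theta'}T\big|\le n\big|\Tr[(T-\EE_{\theta'}T)\Lambda\omega_{\theta'}]\big|
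 \le(1-\kappa\delta)^{-r/2}\sqrt{Rv^{(r)}} .
\]
Let $\beta(\theta')=\EE_{\theta'}T-Q(\theta')$ be the bias. Since $\sqrt{R\bar v}<\bar v$, the last display and \eqref{eq:DQ} allow us to fix $\delta,\eta>0$ such that, for large $d$,
\begin{equation}\label{eq:drift}
 |\sqrt n\,\beta|\le\sqrt R,\qquad-C\le n\,\cD\beta\le-\eta\qquad\text{on }\cN(\theta,\delta).
\end{equation}
In Steps 2 and 3, constants may depend on $r$ and $\delta$.

\smallskip\noindent\textbf{Step 2: The coefficients have small flattenings.}
Let $E_d$ be the space of pairs of traceless Hermitian matrices with the Hilbert--Schmidt inner product. Parametrize $\theta'=\theta+(\delta/5)d^{-3/2}\xi$ with $\xi\in E_d$. Then $\cA:=\sqrt n\,\cD=\sum_k\langle b_k,\nabla_\xi^k\rangle$. Here $b_k$ is the symmetrization of a combination of the $B_{jl}$, $j+l=k$, with coefficients of order $\sqrt n\,d^{3k/2}n^{-k}\asymp d^{1-k/2}$.

In matrix units, a cyclic permutation is the tensor $\sum e_{x_1x_2}\otimes e_{x_2x_3}\otimes\cdots\otimes e_{x_kx_1}$, which has norm $d^{k/2}$. In a flattening, an index $x_u$ shared by the two groups contributes an identity matrix, and every other index contributes a vector of norm $\sqrt d$. At least two indices are shared. So every flattening has norm at most $d^{k/2-1}$.

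By \eqref{eq:Z}, $\bar Z_f(\mathbf i)\omega_{\theta,S}$ is the image of this tensor under a tensor product of the maps
\[
 Y\mapsto a_uY\rho_{c_u}-\Tr[a_uY\rho_{c_u}]\rho_{c_u}.
\]
Each has norm at most $C\|a_u\|_\infty/d$ on Hilbert--Schmidt space. The kernel $K_{jl}$ is $d^{k-1}$ times a sum of operators $\bar Z_f$ of bounded total weight, and taking adjoints preserves these tensor norms. Therefore $B_{jl}$ has norm $O(d^{k/2-1})$, and its flattenings have norm $O(d^{k/2-2})$. It follows that $b_k$ has norm $O(1)$ and flattenings of norm $O(1/d)$.

\smallskip\noindent\textbf{Step 3: Localization.}
Put $\|\xi\|=\max_c\|\xi_c\|_\infty$. The set $\{\|\xi\|\le5\sqrt d\}$ corresponds to $\cN(\theta,\delta)$. Convolve the indicator of $\{\|\xi\|\le4\sqrt d\}$ with a product mollifier supported on $[-1/(2d),1/(2d)]$ in each orthonormal coordinate. The resulting function $\chi$ equals one near $\mathcal G=\{\|\xi\|\le3\sqrt d\}$ and is supported in $\{\|\xi\|<5\sqrt d\}$. Its derivatives of order at most $r$ are bounded by a power of $d$.

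The derivatives of $\beta$ on the neighborhood obey such a bound too. For $Q$ this follows from Lemma~\ref{lem:kernel}. Each partial derivative of $\omega_{\theta'}$ of order between $1$ and $r$ has trace zero and equals $\Lambda'\omega_{\theta'}$ with $\|\Lambda'\|_\infty\le d^C$. So Cauchy--Schwarz bounds the derivatives of $\EE_{\theta'}T$ as in Step 1.

Let $u_d=\sqrt n\,\chi\beta$. Then $|u_d|\le\sqrt R$ and $|\cA u_d|\le d^C$ everywhere, and $\cA u_d=n\cD\beta$ on $\mathcal G$. A standard Gaussian $\xi\in E_d$ is a pair of traceless GUE matrices, whose norms concentrate around $2\sqrt d$ with Gaussian tails. Thus $\PP(\xi\notin\mathcal G)\le Ce^{-cd}$. Set $Y_d=\cA u_d(\xi)$ on $\mathcal G$ and $Y_d=-\eta$ elsewhere. By \eqref{eq:drift} and Step 2, this contradicts Lemma~\ref{lem:gauss}. Part (i) is proved.

\smallskip\noindent\textbf{Step 4: Attainment.}
Under the hypothesis of (ii), the terms $v_{n,k}$ decay geometrically, uniformly on $\Theta_{d,2\kappa}$, by \eqref{eq:meanvar}. So (i) gives $\liminf(\cR_n-v_n)\ge0$. The same decay and Lemma~\ref{lem:kernel} show that $\sup_{\cN(\theta,\delta)}|v_n(\theta')-v_n(\theta)|\to0$ as $\delta\downarrow0$, uniformly in $d$. Theorem~\ref{thm:clt}(i) then gives the matching upper bound.\hfill$\square$

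\subsection{Proof of Theorem \ref{thm:threshold}}

\noindent\textbf{Step 1: Geometric decay above the threshold.}
Assume the hypothesis of (i), so that $t\le1$ for large $d$. Let $\Gamma$ be the boundary of the rectangle $\{\eta\le\operatorname{Re}z\le\kappa+2,\ |\operatorname{Im}z|\le2\}$, with $\eta>0$ small. Let $x\in[1/\kappa,\kappa]$. Then $|z-x|\ge(1-\kappa\eta)x$ on the left side of $\Gamma$, and $|z-x|\ge2$ on the other sides. Since $t\,\tau[A^{-1}]=\Tr[\rho^{-1}]/n$ and $\tau A=1$, we can fix $\eta$ and $\epsilon\in(0,1/2)$ such that
\begin{equation}\label{eq:subcritical}
 \tau\big[A|z-A|^{-2}\big]\le\bar q,\qquad\tau\big[B|z-B|^{-2}\big]\le\bar q
 \qquad(z\in\Gamma),\qquad\bar q:=\frac{1-\epsilon}t\ge\frac12 .
\end{equation}

Let $\phi,\psi$ be holomorphic in the right half-plane. The part of type $(j,l)$ of $\phi(A+H_1)\psi(B+H_2)$ is
\begin{equation}\label{eq:contour}
 \frac1{(2\pi i)^2}\oint_\Gamma\oint_\Gamma\phi(z)\psi(z')\,R_1(H_1R_1)^jR_2(H_2R_2)^l\,dz\,dz',
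\end{equation}
where $R_1=(z-A)^{-1}$ and $R_2=(z'-B)^{-1}$ are uniformly bounded. Call the monomial in the integrand $f$, and put $k=j+l$. After $a_0$ is absorbed, all but at most two of its matrices satisfy $a_u=R_{c_u}$.

By \eqref{eq:Z},
\[
 \langle Z_f(\mathbf i),Z_f(\mathbf i')\rangle_\theta
 =\Tr\Big[\Big(\bigotimes_im_i\Big)\,\mathsf C(\mathbf i)\mathsf C(\mathbf i')^{-1}\Big],
\]
where $\|m_i\|_\infty\le C/d$, and $m_i=R_c^*\rho_cR_c$ at all but at most four sites. This is a product of traces over the cycles of the permutation $\pi=\mathsf C(\mathbf i)\mathsf C(\mathbf i')^{-1}$. By \eqref{eq:subcritical}, a fixed point contributes at most $\bar q$, or $C\bar q$ at an exceptional site. A cycle of length $m\ge2$ contributes at most $d(C/d)^m\le\bar q(C'/d)^{m-1}$. Each $\pi$ arises from at most $k$ orderings. Writing $\#\pi$ for the number of cycles, we have
\begin{equation}\label{eq:stirling}
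 \sum_{\pi\in\mathfrak S_k}x^{\#\pi}y^{k-\#\pi}=\prod_{i=0}^{k-1}(x+iy).
\end{equation}
The first inequality of Lemma~\ref{lem:second}(i) now gives $\|U[f]\|_\theta^2\le Ckd^{-2}(1-\epsilon+C'k/d)^k$ for $k\le\sqrt d$. So there is $\lambda<1$ such that, for large $d$ and $1\le k\le\sqrt d$,
\begin{equation}\label{eq:decay}
 \sqrt n\,\Big\|U\big[(\phi(A+H_1)\psi(B+H_2))_k\big]\Big\|_\theta\le C\lambda^k\sup_\Gamma|\phi|\,\sup_\Gamma|\psi| .
\end{equation}

For large $n$ we have $|1-z/\log n|^2\le1-\eta/\log n$ on and inside $\Gamma$. Hence the Taylor polynomials defining $\tilde\sD_n$ have error $O(e^{-c\log^2n})$ there. Let $P$ be the polynomial of that estimator, and set $Y_k=\sqrt n\,U[P_{\theta,k}]$. Since $\deg P\le\sqrt d$, \eqref{eq:decay} gives
\[
 \|Y_k\|_\theta\le C\lambda^k,\qquad\|Y_k-\sqrt nW_k\|_\theta\le o(1)\lambda^k\qquad(k\le\sqrt d).
\]
The bias of $\hat Q$ is $o(1/n)$. Therefore $v_n$ is bounded and $nh'(Q)^2\EE(\hat Q-Q)^2=v_n+o(1)$. Lemma~\ref{lem:kernel} bounds $v_n$ away from zero.

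\smallskip\noindent\textbf{Step 2: Normality.}
The $Y_k$ need not commute, so Slutsky's lemma cannot be used to discard the tail of $Y=\sum_kY_k$. We use resolvents instead.

Pass to a subsequence along which $\|Y_k\|_\theta^2\to\nu_k$ for each $k$, and put $\nu=\sum_k\nu_k$. The $Y_k$ are centered and orthogonal. By Lemma~\ref{lem:cum} with $t_0=1$, the joint cumulants of order at least three of any fixed finite family tend to zero. So their mixed moments converge to those of independent $N(0,\nu_k)$ variables.

Fix a nonreal $z$ and $\epsilon'>0$. Polynomials are dense in $L^2$ of the Gaussian measure weighted by $|z-x|^2$. So there is a polynomial $g$ such that $1-(z-x)g(x)$ has norm less than $\epsilon'$ in $L^2(N(0,\nu))$. For all large $r$, the same holds for $\mu_r=N(0,\nu_1+\dots+\nu_r)$, and also $\|g\|_{L^2(\mu_r)}\sum_{k>r}\sqrt{\nu_k}<\epsilon'$. Fix such an $r$ and let $X=g(Y_1+\dots+Y_r)$. For each fixed $k>r$, we have $\|XY_k\|_\theta\to\|g\|_{L^2(\mu_r)}\sqrt{\nu_k}$.

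To sum over $k$ we need domination. Write $\omega=\omega_\theta$, $\tilde X=\omega^{1/2}X\omega^{-1/2}$ and $X^\sharp=\omega^{-1}X^*\omega$. For any integer $m\ge1$, Jensen's inequality for $\tilde X^*\tilde X$ gives
\begin{equation}\label{eq:holder}
 \|XY_k\|_\theta=\|\tilde X\omega^{1/2}Y_k\|_2
 \le\|Y_k\|_\theta^{1-\frac1{2m}}\,\big\|(X^\sharp X)^mY_k\big\|_\theta^{\frac1{2m}} .
\end{equation}
Now $\omega^{-1}\bar S_i\omega=\rho_c^{(0)}\bar S_i(\rho_c^{(0)})^{-1}$. So conjugation by $\omega$ sends $U[f]$ to some $U[\tilde f]$ with $|\tilde f|\le\kappa^{2\deg f}|f|$. By \eqref{eq:contour}, $Y_k$ is represented by a series of norm at most $C^k$. Expanding the last factor of \eqref{eq:holder} in cumulants and applying Lemma~\ref{lem:cum}, we get
\[
 \|(X^\sharp X)^mY_k\|_\theta\le C_{m,g,r}\,C_2^k\qquad(k\le\deg P)
\]
for large $d$, with $C_2$ independent of $m$. For $m$ large, \eqref{eq:holder} is therefore bounded by a fixed summable geometric sequence.

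It follows that $\limsup\|1-X(z-Y)\|_\theta\le2\epsilon'$, and hence
\[
 \limsup\big|\EE_\theta(z-Y)^{-1}-\EE_\theta X\big|\le2\epsilon'/|\operatorname{Im}z| .
\]
Also $\EE_\theta X\to\int g\,d\mu_r$, which is within $\epsilon'/|\operatorname{Im}z|$ of $\int(z-x)^{-1}d\mu_r$. Let $r\to\infty$ and then $\epsilon'\to0$. The Stieltjes transform of the law of $Y$ converges to that of $N(0,\nu)$.

Every subsequence has a further subsequence of this kind, so $\hat Q$ is asymptotically normal. Its normalized second moments converge as well, so $n(\hat Q-Q)^2$ is uniformly integrable. The delta method transfers both statements to $\tilde\sD_n$. For small $\delta$ they hold along any sequence in $\cN(\theta,\delta)$, hence uniformly there. Step 4 of the proof of Theorem~\ref{thm:lam}, with \eqref{eq:decay} supplying the decay, gives \eqref{eq:exact}. This proves (i).

\smallskip\noindent\textbf{Step 3: Below the threshold.}
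Fix $k\ge2$. Suppose, along a subsequence, that $n_*=\Tr\sigma^{-1}$. Put $R=(s+B)^{-1}$ and $R'=(s'+B)^{-1}$. By the integral representations of the logarithm and of powers \cite{Bhatia}, the part of $\tau F_\theta$ of type $(0,k)$ is
\begin{equation}\label{eq:pure}
 \pm c\int_0^\infty s^\zeta\,\tau\big[MR(H_2R)^k\big]\,ds ,
\end{equation}
with $c>0$ independent of $k$. Here $(M,\zeta)=(A,0)$ for the relative entropy and $(M,\zeta)=(A^\alpha,1-\alpha)$ for the Petz divergence. The matrices of this monomial are $R,\dots,R,RMR$. By Lemma~\ref{lem:second}(ii), its contribution to $n\|W_k\|_\theta^2$ is
\begin{equation}\label{eq:purevar}
 c^2t^{k-1}\iint(ss')^\zeta\Big(\tau[BRMRR'MR']\,\tilde q^{\,k-1}
 +(k-1)\,\tau[MBR^2R']\,\tau[MBRR'^2]\,\tilde q^{\,k-2}\Big)ds\,ds'+o(1),
\end{equation}
where $\tilde q=\tau[BRR']$. The error terms are integrable because $\|R\|_\infty\le C/(1+s)$ and $-1<\zeta<2$.

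Every trace in \eqref{eq:purevar} is positive, and the first is bounded below for $s,s'\le1$. For $s,s'\le\eta$ we have $t\tilde q\ge(1+\kappa\eta)^{-2}\Tr[\sigma^{-1}]/n$. Under the hypothesis of (ii), this exceeds a constant $\lambda_1>1$ if $\eta$ is small. Thus $\liminf v_{n,k}\ge c\lambda_1^k$ for every $k\ge2$, and Theorem~\ref{thm:lam}(i) gives $\cR_n\to\infty$.

If $n_*=\Tr\rho^{-1}$, use the part of type $(k,0)$. It has the form \eqref{eq:pure} with the roles of the two states exchanged, and with $(M,\zeta)=(I,1)$ or $(B^{1-\alpha},\alpha)$. This proves (ii).

\smallskip\noindent\textbf{Step 4: Summing the series.}
For the relative entropy and $k\ge2$,
\[
 \tau F_{\theta,k}=(-1)^k\int_0^\infty\Big(\frac1k\,\tau\big[(H_1(s+A)^{-1})^k\big]
 -\tau\big[H_1R(H_2R)^{k-1}\big]+\tau\big[AR(H_2R)^k\big]\Big)ds .
\]
The three terms have different types, so their U-statistics are orthogonal. Apply Lemma~\ref{lem:second}(ii). The first term admits $k$ equal shifts, the second admits one, and the third is covered by \eqref{eq:purevar}. After rescaling $s$ and $s'$ by $d$, we obtain
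\[
 v_{n,k}=n\iint\Big(\frac{q_\rho^k}k+(p+w)\,q_\sigma^{k-1}+(k-1)\,yy'q_\sigma^{k-2}\Big)ds\,ds'+o(1).
\]
Both $q_\rho$ and $q_\sigma$ are at most $n_*/n$. All six quantities in the integrand are $O((1+sd)^{-1}(1+s'd)^{-1})$. So the main terms decay geometrically in $k$, uniformly in $d$, as do the $v_{n,k}$ by Step 1. Summing over $k\ge2$ gives \eqref{eq:closed}.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:ci}}

By Theorem~\ref{thm:clt}, it suffices to find $\hat v_n$ with $\hat v_n-v_n\to0$ in probability, uniformly on $\Theta_{d,\kappa}$.

Fix $\ell$. As in \eqref{eq:meanvar}, $v_n/h'(Q)^2$ is within $Ce^{-\ell}+o(1)$ of $n\sum_k\|U[P^{(\ell)}_{\theta,k}]\|_\theta^2$, and $Q$ is within $Ce^{-\ell}$ of $\tau P^{(\ell)}(A,B)$. The matrices in $P^{(\ell)}_{\theta,k}$ are words in $A$ and $B$. The term $k=1$ is a sum of two single-site variances, and Lemma~\ref{lem:second}(ii) evaluates the others. So, up to $o(1)$, the sum is a fixed polynomial in $t$ and finitely many traces $\tau w(A,B)$ of words.

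Estimate the real and imaginary parts of these traces by U-statistics, on separate equal batches of the extra copies. By Lemma~\ref{lem:second}(i), the variances are $O((\log n)^{C_\ell}/n)$. Plugging in, with the estimate of $Q$ clipped as before, gives an estimate of $v_n$ whose error is at most $Ce^{-\ell}+o_P(1)$, uniformly. Let $\ell\to\infty$ slowly enough, and take the positive part of the real part.\hfill$\square$

\appendices

\section{Proofs of Lemmas \ref{lem:approx}, \ref{lem:kernel} and \ref{lem:second}}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Each $F$ is built from $A$ and $B$ by sums, products, and at most two nested substitutions $G\mapsto\phi(G)$. In each substitution, $\phi$ is holomorphic in the right half-plane, and $G(A,B)$ is Hermitian with spectrum in a fixed interval $[a,b]\subset(0,\infty)$. Sums and products preserve the existence of a bounded series with exponentially accurate polynomial approximants.

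Suppose $G$ has such a series $G_\theta$ and approximants $G^{(\ell)}$. Its constant term is within $b-a$ of $bI$. After decreasing $\varrho$, the remaining terms have total norm at most $a/4$. So, for large $\ell$, both $G_\theta$ and $G^{(\ell)}_\theta$ lie within $b-a/2$ of $bI$. The Taylor series of $\phi$ at $b$ has radius of convergence at least $b$. On that ball of the Banach algebra it therefore converges geometrically and defines a Lipschitz map.

Its value at $G_\theta$ represents $\phi(G)$. Its truncation at degree $C\ell$, evaluated at $G^{(\ell)}$, approximates that value within $Ce^{-\ell}$. Two nested substitutions give degree $C\ell^2$. Finally take self-adjoint parts, which does not change the real function $\tau F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
By \eqref{eq:Z}, $\|Z_f\|_\infty\le\prod_u\|a_u\|_\infty$, and centering costs a factor of at most $2^k$. This gives the first bound.

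Re-expanding $F_\theta$ about $d(\theta'-\theta)$ changes its part of degree $k$ by at most
\[
 \sum_{m>k}\binom mk\delta^{m-k}|F_{\theta,m}|\le C_k\delta .
\]
Since $\|\rho_c'-\rho_c\|_1\le\delta$, the centering maps and the states in \eqref{eq:v} also change by $O_k(\delta)$, as does $h'(Q)$. This proves the two continuity bounds.

For the last claim, $\Tr F(A,B)$ equals $\Tr[M\phi(NAN)]$ up to a term linear in $A$. Here $M$ and $N$ are powers of $B$, and $\phi(x)$ is $x\log x$ or $x^\alpha$. Work in a basis in which $NAN=\operatorname{diag}(z_i)$. With $\phi^{[2]}$ denoting the second divided difference, we have \cite{Bhatia}
\[
 \partial_x^2\Tr[M\phi(NAN+xH)]\big|_{x=0}=2\sum_{i,j,k}M_{ki}\,\phi^{[2]}(z_i,z_j,z_k)H_{ij}H_{jk}.
\]
On the $d^2$-dimensional space of Hermitian matrices, this quadratic form has trace $2\sum_{i,j}M_{ii}\phi^{[2]}(z_i,z_j,z_i)$. Since $\phi''$ does not vanish on $(0,\infty)$, the trace has modulus at least $cd^2$. So the form has Hilbert--Schmidt norm at least $cd$.

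The map $G\mapsto NGN$ and its inverse are bounded, and passing from $\Tr F$ in $A$ to $Q$ in $\rho$ multiplies the Hessian by $d$. Hence the Hessian of $Q$ in $\rho$ has Hilbert--Schmidt norm at least $cd^2$. Its operator norm is at most $Cd$ by Lemma~\ref{lem:approx}. Restricting it to traceless matrices thus lowers the squared Hilbert--Schmidt norm by at most $Cd^2$. So $\|K_{20}\|_2\ge cd^2$ for $d\ge d_0$. Since $\rho\ge I/(\kappa d)$, \eqref{eq:v} gives $v_{n,2}\ge cd^2/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
Orthogonality of different sets of sites and symmetry within each color give
\[
 \langle U[f],U[f']\rangle_\theta=\frac{d^{2k-2}}{N_{jl}}\sum_{\mathbf i'}\langle\bar Z_f(\mathbf i),\bar Z_{f'}(\mathbf i')\rangle_\theta ,
\]
where $\mathbf i'$ ranges over the reorderings of $\mathbf i$ that match $f'$. For $f=f'$, the sum equals $\|\sum_{\mathbf i'}\bar Z_f(\mathbf i')\|_\theta^2/(j!\,l!)$. Removing the projection can only increase it, which proves the first inequality in (i).

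By \eqref{eq:Z}, $\langle Z_f(\mathbf i),Z_{f'}(\mathbf i')\rangle_\theta$ is a product of traces over the cycles of $\pi=\mathsf C(\mathbf i)\mathsf C(\mathbf i')^{-1}$. Its modulus is at most $\kappa^kd^{\#\pi-k}$, and each $\pi$ arises at most $k$ times. Now \eqref{eq:stirling} and $N_{jl}\ge(n/e)^k$ give the second inequality.

For (ii), note that $\|\bar Z_f-Z_f\|_\infty=O_k(1/d)$ when $k\ge2$. Indeed, replacing some but not all swaps by states gives an operator of norm $O_k(1/d)$, by \eqref{eq:Z}. Replacing all of them gives a scalar of modulus at most $d(\kappa/d)^k$. The terms with $\pi\ne\mathrm{id}$ are also $O_k(1/d)$. Those with $\pi=\mathrm{id}$ are the cyclic shifts, and they give the stated products.
\end{proof}

\section{Proof of Lemma \ref{lem:cum}}

We may assume that the $f_r$ are monomials with $a_0=I$ and matrices of norm at most one. Call the $m=\sum_rk_r$ occurrences of the variables \emph{slots}, and order them by monomial and then by position. Let $\gamma$ be the permutation of the slots whose $p$ cycles are the monomials.

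\smallskip\noindent\textbf{Step 1: Cluster expansion.}
A \emph{cluster} is a nonempty set of monomials with a choice of sites $\mathbf i_r$ for each, such that the monomials are connected through shared sites. Its weight is the expectation of the ordered product of the $\bar Z_{f_r}(\mathbf i_r)$. Operators on disjoint sites commute and are independent. So, apart from the normalizations in $U[f_r]$, each joint moment is a sum of products of weights. The sum is over families of clusters that partition the monomials and are pairwise disjoint in their sites.

Write the disjointness constraint as the product of $1-\mathbf 1\{\text{overlap}\}$ over pairs of clusters, and expand. The cumulant is the connected part of this expansion. It is the sum over all families of clusters partitioning the monomials, now allowed to overlap, of the product of weights times $\sum_G(-1)^{|G|}$. Here $G$ ranges over the connected spanning edge sets of the overlap graph. By Penrose's inequality \cite{Penrose}, the modulus of this signed sum is at most the number of spanning trees of that graph.

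A family determines a permutation $s$ of the slots. Each cycle of $s$ lists, in increasing order, the slots of one cluster that carry one site. The clusters correspond to the orbits of the group generated by $s$ and $\gamma$. Let $o$ be their number. If $s$ has a fixed point, a weight vanishes by centering. So we may assume $\#s\le m/2$.

Each spanning tree is witnessed by $o-1$ \emph{links}, meaning pairs of slots in different clusters that carry the same site. Given $s$ and the links, there are at most $n^{\#s-o+1}$ choices of sites.

\smallskip\noindent\textbf{Step 2: Weights.}
We claim that the product of the weights has modulus at most
\begin{equation}\label{eq:weight}
 (2\kappa)^m\,d^{\#(s\gamma)-\#s}.
\end{equation}
First use $S$ in place of $\bar S$, and write the swap in slot $u$ as $\sum e_{x_uy_u}^{(0)}e_{y_ux_u}^{(i)}$. The auxiliary traces give $\prod_u(a_u)_{y_ux_{\gamma(u)}}$. The site expectations give $\prod_u(M_u)_{x_uy_{s(u)}}$, where $M_u$ is the state of the site if $u$ is last in its cycle of $s$, and $M_u=I$ otherwise. Summing over indices gives one trace for each cycle of $s\gamma$. The result is at most $d^{\#(s\gamma)}(\kappa/d)^{\#s}$ in modulus.

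Replacing the swap in slot $u$ by the state amounts to making $u$ a fixed point of $s$. If $u$ was not fixed already, this multiplies $s$ by a transposition. Then $\#s$ rises by one and $\#(s\gamma)$ changes by one, so $\#(s\gamma)-\#s$ does not increase. Expanding all the $\bar S$ gives $2^m$ terms, which proves \eqref{eq:weight}.

\smallskip\noindent\textbf{Step 3: Powers of $n$ and $d$.}
Euler's relation for permutations \cite{MS} states that
\[
 \#s+\#(s\gamma)+p=m+2o-2g
\]
for an integer $g\ge0$. Put $\mu=m-\#s+o-1$. The normalizations of the $U[f_r]$ contribute at most $d^{m-p}(e/n)^m$. So a given $s$ with given links contributes at most
\[
 (2e\kappa)^m\,d^{m-p+\#(s\gamma)-\#s}\,n^{-\mu}=(2e\kappa)^m\,t^\mu\,d^{2-2p-2g}.
\]
We have $\mu\ge m/2$. Since $\#(s\gamma)\ge o$, we also have $\mu=2g+p-1+\#(s\gamma)-o\ge2g+p-1$. Writing $t=t_0\cdot(t/t_0)$ and using both inequalities, we obtain
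\[
 t^\mu d^{2-2p-2g}\le t_0^{m/2}(t_0n)^{1-p}\Big(\frac d{t_0n}\Big)^{2g}\le t_0^{m/2}(t_0n)^{1-p}\,m^{-2g}.
\]
It remains to show that
\begin{equation}\label{eq:count}
 \sum_{s,\ \mathrm{links}}m^{-2g}\le C^m(p-2)! .
\end{equation}

\smallskip\noindent\textbf{Step 4: Counting.}
We merge the cycles of $\gamma$ without changing $g$. Go through the slots $v$ in increasing order. If $v$ and $s^{-1}(v)$ lie in different cycles of the current $\gamma$, let $\pi$ be their transposition and replace $(s,\gamma)$ by $(s\pi,\pi\gamma)$. This makes $v$ a fixed point of $s$, raises $\#s$ by one, and merges two cycles of $\gamma$. It preserves $s\gamma$ and the orbits. Every slot already visited stays in the same cycle of $\gamma$ as its preimage under $s$. At the end, the cycles of $\gamma$ are therefore the orbits, and there have been $p-o$ replacements.

Next multiply $\gamma$ on the left by the transpositions of the $o-1$ links, in a fixed order. Each joins two orbits, so it merges two cycles of $\gamma$ and two cycles of $s\gamma$. We arrive at a pair $(s',\gamma')$ in which $\gamma'$ is an $m$-cycle and
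\[
 \#s'+\#(s'\gamma')=m+1-2g .
\]

Record the $p-1$ transpositions, noting for each whether it was a link and, if not, which of its slots was $v$. They form a tree on the $p$ monomials. By the weighted Cayley formula, there are at most $3^{p-1}m^{p-2}\prod_rk_r$ records, and this is at most $C^m(p-2)!$. The record determines $\gamma'$, the links and the order of the replacements. Together with $s'$, it therefore determines $s$.

Finally, let $G$ be an $m\times m$ matrix of independent standard complex Gaussians. Wick's formula \cite{MS} and the standard bound $\EE\|G\|_\infty^{2m}\le(Cm)^m$ give
\[
 \sum_{s'\in\mathfrak S_m}m^{\#s'+\#(s'\gamma')-m-1}=m^{-m-1}\,\EE\Tr(GG^*)^m\le C^m .
\]
Multiplying by the number of records proves \eqref{eq:count}.\hfill$\square$

\section{Proof of Lemma \ref{lem:gauss}}

We use the following facts about Gaussian polynomials \cite{Janson}. Let $I_k(b)$ be the Wick polynomial in $\xi$ with coefficient tensor $b$, and let $I_k(b)\diamond I_m(b')=I_{k+m}(b\otimes b')$. The ordinary product $I_k(b)I_m(b')$ is the sum, over all partial matchings between the indices of $b$ and $b'$, of the Wick polynomials of the contracted tensors. On polynomials of bounded degree, all $L^q$ norms with $1\le q<\infty$ are equivalent, uniformly in the dimension.

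Put $g=\sum_kI_k(b_k)$. Pass to a subsequence along which $\EE g^2=\sum_kk!\|b_k\|^2$ converges to some $\nu\ge0$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
 \EE\big[\cA u_d\cdot g^{\diamond p}\big]=\EE\big[u_d\cdot g^{\diamond(p+1)}\big],\qquad p\ge0 .
\end{equation}

Expand $g\cdot g^{\diamond p}$ by the product formula. The empty matching gives $g^{\diamond(p+1)}$. The matchings that pair $b_k$ completely with one factor of the same order give $p\,\EE[g^2]\,g^{\diamond(p-1)}$. In every other matching, $b_k$ shares $j$ indices with some factor $b_{k'}$, where $1\le j<\max\{k,k'\}$. The contraction of this pair has norm at most the norm of a flattening of one tensor times the Euclidean norm of the other, so it tends to zero. Contracting with the remaining factors multiplies the norm by a bounded amount.

Define Hermite polynomials by $\mathrm{He}_0=1$, $\mathrm{He}_1=x$ and $\mathrm{He}_{p+1}=x\,\mathrm{He}_p-p\nu\,\mathrm{He}_{p-1}$. By induction, $g^{\diamond p}-\mathrm{He}_p(g)\to0$ in $L^2$ for each $p$. Since $\EE g^{\diamond p}=0$ for $p\ge1$, the moments of $g$ converge to those of $N(0,\nu)$.

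Suppose that $Y_d\le-\eta$ for all $d$. Along a further subsequence, $(g,u_d(\xi),Y_d)$ converges in law to a triple $(Z,U,Y)$. Here $Z\sim N(0,\nu)$, the variables $U$ and $Y$ are bounded, and $Y\le-\eta$. By uniform integrability, \eqref{eq:ibp} becomes
\[
 \EE[Y\,\mathrm{He}_p(Z)]=\EE[U\,\mathrm{He}_{p+1}(Z)],\qquad p\ge0 .
\]
For real $x$, the series $\mathcal E_x=\sum_px^p\,\mathrm{He}_p(Z)/p!=e^{xZ-x^2\nu/2}$ converges in $L^2$, is positive, and has mean one. Hence
\[
 \frac d{dx}\,\EE[U\mathcal E_x]=\EE[Y\mathcal E_x]\le-\eta\qquad\text{for all real }x .
\]
But $|\EE[U\mathcal E_x]|\le\operatorname{ess\,sup}|U|$ for all $x$, which is a contradiction.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{SB} S. Sreekumar and M. Berta, ``Limit distribution theory for quantum divergences,'' arXiv:2311.13694, 2023.
\bibitem{TAD} M. Tsang, F. Albarelli, and A. Datta, ``Quantum semiparametric estimation,'' \emph{Phys. Rev. X}, vol. 10, 031023, 2020.
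\bibitem{Hayashi} M. Hayashi, ``Measuring quantum relative entropy with finite-size effect,'' arXiv:2406.17299, 2024.
\bibitem{KG} J. Kahn and M. Gu\c{t}\u{a}, ``Local asymptotic normality for finite dimensional quantum systems,'' \emph{Commun. Math. Phys.}, vol. 289, 2009.
\bibitem{GB} M. Gu\c{t}\u{a} and C. Butucea, ``Quantum U-statistics,'' \emph{J. Math. Phys.}, vol. 51, 102202, 2010.
\bibitem{BOW} C. B\u{a}descu, R. O'Donnell, and J. Wright, ``Quantum state certification,'' in \emph{Proc. STOC}, 2019.
\bibitem{DWC} A. Dasgupta, N. A. Warsi, and P. Chatterjee, ``Cram\'er--Rao efficiency and concentration bounds for quantum U-statistics,'' arXiv:2609.08745, 2026.
\bibitem{CGW1} Z. Chen, M. Gao, and Q. Wang, ``Optimal von Neumann entropy estimation,'' arXiv:2608.11151, 2026.
\bibitem{CGW2} Z. Chen, M. Gao, and Q. Wang, ``Optimal trace distance estimation,'' arXiv:2611.32530, 2026.
\bibitem{Wang} Q. Wang, ``A unified complexity framework for quantum property testing,'' arXiv:2608.02600, 2026.
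\bibitem{FOW} M. Fanizza, R. O'Donnell, and C. Wadhwa, ``Spectrum estimation is almost as hard as tomography,'' arXiv:2607.29680, 2026.
\bibitem{Sniady} P. \'Sniady, ``Gaussian fluctuations of characters of symmetric groups and of Young diagrams,'' \emph{Probab. Theory Related Fields}, vol. 136, 2006.
\bibitem{Meliot} P.-L. M\'eliot, ``Kerov's central limit theorem for Schur--Weyl measures of parameter 1/2,'' arXiv:1009.4034, 2010.
\bibitem{Kol} V. Koltchinskii, ``Asymptotically efficient estimation of smooth functionals of covariance operators,'' arXiv:1710.09072, 2017.
\bibitem{KZ} V. Koltchinskii and M. Zhilova, ``Efficient estimation of smooth functionals in Gaussian shift models,'' arXiv:1810.02767, 2018.
\bibitem{Bhatt} A. Bhattacharyya, ``On some analogues of the amount of information and their use in statistical estimation,'' \emph{Sankhy\=a}, vol. 8, 1946.
\bibitem{BH} D. C. Brody and L. P. Hughston, ``Geometry of quantum statistical inference,'' \emph{Phys. Rev. Lett.}, vol. 77, 1996.
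\bibitem{Tsuda} Y. Tsuda, ``Bhattacharyya inequality for quantum state estimation,'' \emph{J. Phys. A}, vol. 40, 2007.
\bibitem{HL} J. L. Hodges and E. L. Lehmann, ``Some applications of the Cram\'er--Rao inequality,'' in \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 1951.
\bibitem{NP} D. Nualart and G. Peccati, ``Central limit theorems for sequences of multiple stochastic integrals,'' \emph{Ann. Probab.}, vol. 33, 2005.
\bibitem{SS} L. Saulis and V. A. Statulevi\v{c}ius, \emph{Limit Theorems for Large Deviations}. Kluwer, 1991.
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Penrose} O. Penrose, ``Convergence of fugacity expansions for classical systems,'' in \emph{Statistical Mechanics: Foundations and Applications}. Benjamin, 1967.
\bibitem{MS} J. A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}. Springer, 2017.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
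\end{thebibliography}
\end{document}
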